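\documentclass[12pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{hyp}{Assumption}
\newtheorem{example}{Example}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\se}{\mathrm{se}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\G}{\mathcal G}
\newcommand{\Vh}{\widehat V}
\newcommand{\Yb}{\overline Y}
\newcommand{\Cl}{\underline C}
\newcommand{\Cu}{\overline C}
\newcommand{\Pb}{\overline\Phi}
\newcommand{\R}{\mathbb R}
\newcommand{\convD}{\stackrel{d}{\longrightarrow}}
\newcommand{\convP}{\stackrel{p}{\longrightarrow}}

\title{The largest standard error is enough:\\ analytic inference with dyadic data and multiway clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With dyadic data or several dimensions of clustering, estimators need not be asymptotically Gaussian, and cluster-robust $t$-tests can then fail. We show that it suffices to compute the usual standard error for every way of clustering the data and keep the largest. For means of dyadic data, dyadic panels and three-way arrays, the resulting two-sided test is asymptotically valid at every level up to 20\%, for every data generating process with a finite variance. It is equivalent to the usual test in Gaussian regimes. With more dimensions of comparable sizes, validity holds as soon as a variance component of order one or two is nonzero. A bias-corrected version covers regressions whose moments converge at different rates. The results rest on a new inequality: the tails of a suitably self-normalized Gaussian quadratic form are bounded by those of the standard normal distribution, with no multiplicative constant.

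\medskip
\textbf{Keywords:} dyadic data, multiway clustering, degeneracy, self-normalization.

\textbf{JEL Codes:} C12, C21.
\end{abstract}

\section{Introduction}

Trade flows are indexed by an exporter, an importer and often a year. Two flows that share any of these are likely to be correlated. The standard response is a cluster-robust variance estimator: that of Fafchamps and Gubert (2007) for dyadic data, or that of Cameron, Gelbach and Miller (2011) for multiway clustering. The associated $t$-test is justified when the estimator is asymptotically Gaussian. As Menzel (2021) shows, this fails in simple factor models, and the estimated variance may then be negative even in large samples.

\medskip
For two-way clustering, Davezies, D'Haultf\oe uille and Guyonvarch (2025, DDG hereafter) prove that validity is restored by taking the maximum of the two-way standard error and the two one-way standard errors. They end with three questions. Is there a simple analytic method for dyadic data? Does their proposal extend to three or more dimensions? Can their restrictions be weakened, one of which is that all moments converge at the same rate? They also show that a direct dyadic analogue of their test can reject a true null about 25\% of the time at the 5\% level.

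\medskip
We address these questions with a single rule: use the largest standard error over \emph{all} ways of clustering, including no clustering and clustering on pairs of dimensions. With dyadic data, this is the larger of the dyadic-robust standard error and the one computed as if the dyads were independent. We prove that this test is asymptotically valid for dyadic data, dyadic panels and three-way arrays, under a second moment only and whatever the relative numbers of clusters. It uses normal critical values, has no tuning parameter, and loses nothing asymptotically in Gaussian regimes. The additional standard errors matter: with three dimensions, the maximum of the usual and one-way standard errors alone is invalid at every level.

\medskip
The argument of DDG is not available here. With two dimensions, a degenerate sample mean is asymptotically Gaussian given the column shocks, so a one-way standard error yields a pivotal statistic. With dyadic or three-way data, the limit is a general Gaussian quadratic form, which can be skewed and has no such conditional structure. Our main technical result, Theorem \ref{thm:gauss}, states that the two-sided tails of its self-normalized version are nonetheless bounded by normal tails. The bound does not depend on the dimension or on the eigenvalues.

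\medskip
The same inequality handles regressions. When moments converge at different rates, we show that the asymptotic size of DDG's test can be arbitrarily close to one. Explicit corrections of the estimator and of the variance restore validity for smooth functions of means.

\medskip
Two limitations should be stated at the outset. With four or more indices, or with triads, our validity result requires comparable numbers of clusters and a nonzero variance component of order one or two. Also, our uniform result excludes variance components that are positive but drift to zero.

\paragraph{Related literature.}
Taking the larger of two standard errors is a rule of thumb of Angrist and Pischke (2009). It was proposed for two-way clustering by MacKinnon, Nielsen and Webb (2024) and justified in non-Gaussian regimes by DDG, which is the closest work to ours. For dyadic data and higher-order arrays, Tabord-Meehan (2019), Davezies, D'Haultf\oe uille and Guyonvarch (2021), Harrison and Jacho-Ch\'avez (2026) and LeMinh (2026) justify inference under conditions that deliver a Gaussian limit.

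\medskip
Other methods that allow for non-Gaussian limits rely on resampling or randomization, with tuning parameters. Menzel (2021) develops bootstraps. Hounyo and Lin (2026) give a two-way bootstrap, based on a truncated singular value decomposition, that is uniformly valid and exact in Gaussian regimes. Hounyo, Lin, Song and Wang (2026) obtain uniformly exact two-way inference, including for GMM with heterogeneous rates, by averaging over random matchings at some cost in efficiency. These last two papers offer stronger uniformity than we do, for two-way arrays. To our knowledge, no analytic test was known to be valid in non-Gaussian regimes with dyadic data or more than two dimensions.

\medskip
Theorem \ref{thm:gauss} is also related to Wald tests of singular hypotheses. Drton and Xiao (2016) bound the Wald statistic of an uncentered quadratic form in $k$ variables by $\chi^2_k/4$, which grows with the dimension. Our proof starts from the equation of Stein (1972) and from Gaussian integration by parts, as in Nourdin and Peccati (2009). These tools are normally used to bound an approximation error, whereas we need its sign.

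\paragraph{Organization of the paper.}
Section \ref{sec:mean} treats expectations and Section \ref{sec:smooth} treats smooth functions of expectations. Section \ref{sec:conc} concludes. Proofs are in the appendix.

\section{Inference on expectations}\label{sec:mean}

\subsection{Set-up and test}

There are $T$ disjoint populations, and we sample $C_t$ units from population $t$. A \emph{cell} is a set made of $K_t\ge1$ units from each population $t$, and $K:=\sum_tK_t$. The main designs are:
\begin{itemize}
\item $K$-way clustering: $T=K$ and $K_1=\dots=K_T=1$;
\item dyadic data, including $U$-statistics of order two: $T=1$ and $K_1=2$;
\item dyadic panels: $T=2$ and $(K_1,K_2)=(2,1)$.
\end{itemize}
We observe a real variable $Y_c$ in each of the $N$ cells. With directed dyads, $Y_c$ is the average of the two directions. We let $\Yb$ be the sample mean and test $\theta_0=\theta$, where $\theta_0:=E[Y_c]$.

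\medskip
The \emph{profile} $e(B)\in\mathbb N^T$ of a set of units $B$ counts its elements in each population, and $|e|:=\sum_te_t$. A \emph{clustering} is a set $\G$ of nonzero profiles such that $e\in\G$ and $e'\ge e$ imply $e'\in\G$. It specifies which overlaps between two cells are treated as a source of correlation. The corresponding variance estimator is
$$\Vh_\G:=\frac1{N^2}\sum_{c,c'}(Y_c-\Yb)(Y_{c'}-\Yb)\ind{e(c\cap c')\in\G}.$$
The usual estimator $\Vh_u$ retains all pairs of cells that overlap. The unclustered estimator $\Vh_0:=N^{-2}\sum_c(Y_c-\Yb)^2$ retains only $c=c'$. Our test is
\begin{equation}\label{eq:test}
\phi_\alpha:=\ind{|\Yb-\theta|>z_{1-\alpha/2}\,\se},\qquad \se^2:=\max_\G\Vh_\G,
\end{equation}
where $z_{1-\alpha/2}$ is the standard normal quantile. Since $\se^2\ge\Vh_0\ge0$, the test is always defined.

\medskip
With dyadic data, $\se^2=\max(\Vh_u,\Vh_0)$. With two-way clustering, we add $\Vh_0$ to the three estimators of DDG. With three indices $(i,j,k)$, there are 18 estimators. Each is the estimator of Cameron et al.\ (2011) for a list of clustering variables chosen among $i$, $j$, $k$ and their interactions.

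\subsection{Assumptions and a decomposition}

\begin{hyp}\label{as:dgp}
There are i.i.d.\ shocks $U=(U_B)$, indexed by the nonempty sets of at most $K$ units, such that $Y_c$ is a function of $(U_B)_{B\subseteq c}$. The joint distribution of the $Y_c$ and the $U_B$ is invariant to permutations of the units within each population. Moreover, $0<V(Y_c)<\infty$.
\end{hyp}

This is the representation of dissociated exchangeable arrays due to Aldous (1981), Hoover (1979) and Kallenberg (1989). For dyads, it reads $Y_{ij}=\tau(U_i,U_j,U_{ij})$.

\begin{hyp}\label{as:asym}
The sizes $C_1,\dots,C_T$ depend on an index $n$, and $\Cl:=\min_tC_t\to\infty$ as $n\to\infty$.
\end{hyp}

Let $E_{-i}$ denote the expectation given all the shocks $U_B$ with $i\notin B$. These operators are commuting orthogonal projections. For a nonempty subset $B$ of a cell $c$, define
$$W_B:=\prod_{i\in B}(\mathrm I-E_{-i})\prod_{i\in c\setminus B}E_{-i}\;Y_c .$$
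By exchangeability, $W_B$ does not depend on the choice of $c\supseteq B$, and its variance $\Omega_e$ depends only on $e=e(B)$. The $W_B$ are uncorrelated and $Y_c-\theta_0=\sum_{\emptyset\ne B\subseteq c}W_B$. If $\pi_B$ is the fraction of cells that contain $B$, we get the Hoeffding decomposition
\begin{equation}\label{eq:hoeff}
\Yb-\theta_0=\sum_B\pi_BW_B,\qquad \sigma_n^2:=V(\Yb)\asymp\sum_e\frac{\Omega_e}{\prod_tC_t^{e_t}}.
\end{equation}
We call $|e|$ the order of the component $\Omega_e$. Let $\Cu:=\max_tC_t$.

\begin{hyp}\label{as:order}
Either (i) $K\le3$ and $\max_tK_t\le2$; or (ii) $\Cu=o(\Cl^{3/2})$ and $\Omega_e>0$ for some $e$ with $|e|\le2$.
\end{hyp}

Case (i) covers two-way and three-way arrays, dyadic data and dyadic panels. It restricts neither the data generating process (DGP) nor the growth rates. In case (ii), the condition on the DGP fails only if any two cells with at most two units in common are uncorrelated.

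\subsection{Pointwise results}

\begin{theorem}\label{thm:point}
Suppose that the DGP does not depend on $n$, Assumptions \ref{as:dgp}--\ref{as:asym} hold and $\theta=\theta_0$.
\begin{enumerate}
\item If Assumption \ref{as:order} holds, then $\limsup_{n\to\infty}E[\phi_\alpha]\le\alpha$ for every $\alpha\in(0,0.2]$.
\item In every design, $\se=O_P(\sigma_n)$. If $(\Yb-\theta_0)/\sigma_n\convD\mathcal N(0,1)$, then $\se^2/\sigma_n^2\convP1$ and $\Vh_u/\sigma_n^2\convP1$, so that $E[\phi_\alpha]\to\alpha$ for every $\alpha\in(0,1)$.
\end{enumerate}
\end{theorem}

The interval $[\Yb\pm z_{1-\alpha/2}\,\se]$ is thus valid and shrinks at the rate of the estimator. It is asymptotically the usual interval whenever the estimator is asymptotically Gaussian.

\medskip
To see what must be proved, consider dyadic data with $\Omega_1=0$. After normalization, $\Yb-\theta_0$ behaves like a centered Gaussian quadratic form $L$, possibly with an independent Gaussian term. The estimator $\Vh_0$ converges to the variance $\sigma^2$ of $L$, while $\Vh_u$ behaves like $\sigma^2+R$ for another centered quadratic form $R$. Neither estimator works alone: $L/\sigma$ can have heavier tails than a normal variable, and $\sigma^2+R$ can be negative. The next result shows that their maximum does work. We write $\Pb:=1-\Phi$ for the normal tail and $R_+:=\max(R,0)$.

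\begin{theorem}\label{thm:gauss}
Let $(\xi,Z)$ be standard Gaussian in $\R\times\R^p$, $A$ a symmetric matrix and $b\in\R$. Define
$$L:=b\,\xi+\tfrac12(Z'AZ-\tr A),\qquad\sigma^2:=b^2+\tfrac12\tr A^2,\qquad R:=Z'A^2Z-\tr A^2.$$
Then, for every $z\ge1.2$,
$$P\left(L^2>z^2\left(\sigma^2+\tfrac13R_+\right)\right)\le2\Pb(z).$$
\end{theorem}

Since $\max(\sigma^2,\sigma^2+R)=\sigma^2+R_+$, this is more than we need. Equality holds when $A=0$ and $b\ne0$, so no argument that loses a constant factor can give the result.

\medskip
The proof goes as follows. Take $\sigma=1$ and a smooth function $\Psi(x,r)$. Integrating by parts in $E[L\Psi_x(L,R)]$ produces a term in $Z'A^3Z$, whose sign is unknown. Exactly the same term appears in $E[R\Psi_r(L,R)]$. The difference is
\begin{equation}\label{eq:key}
E\left[L\Psi_x-R\Psi_r-\left(1+R/2\right)\Psi_{xx}\right]=-2E\left[\|A^2Z\|^2\,\Psi_{rr}\right],
\end{equation}
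which is nonpositive if $\Psi$ is convex in $r$. We then construct such a function for which the integrand on the left is at least the indicator of rejection minus $2\Pb(z)$.

\paragraph{The weight $1/3$ is optimal.}
Replace it by $\lambda\in[0,1/3)$ and take $A=\mathrm I_p$, $b=0$ and $z^2=py^2/(2+4\lambda y)$ for some $y>0$. The event then contains $\{\|Z\|^2>p(1+y)\}$. By Cram\'er's theorem, the logarithm of the probability of the latter is equivalent to $-p(y-\log(1+y))/2$ as $p\to\infty$, while $\log\Pb(z)\sim-z^2/2$. For small $y$, we have $y-\log(1+y)<y^2/(2+4\lambda y)$, so the inequality fails for large $p$. A weight of one third also appears in the exponential martingale inequality of Delyon (2009).

\paragraph{One-way standard errors are not enough.}
The most literal extension of DDG to three dimensions uses the maximum of $\Vh_u$ and the three one-way estimators.

\begin{prop}\label{prop:literal}
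For every $\alpha\in(0,1)$, there is a three-way DGP satisfying Assumption \ref{as:dgp} for which, with $C_1=C_2=C_3=n$, the null rejection probability of this test converges to a limit larger than $\alpha$.
\end{prop}

\subsection{Uniform results}

Fix $m>0$ and a function $\rho$ such that $\rho(M)\to0$ as $M\to\infty$. Let $\mathcal P_{m,\rho}$ be the set of DGPs that satisfy Assumption \ref{as:dgp} and, with $\widetilde Y:=(Y_c-\theta_0)/V(Y_c)^{1/2}$,
$$E\big[\widetilde Y^2\ind{|\widetilde Y|>M}\big]\le\rho(M)\ \text{ for all }M>0,\qquad \frac{\Omega_e}{V(Y_c)}\notin(0,m)\ \text{ for all }e.$$
Unlike the classes of DDG, this one involves no compactness condition. It does require each variance component to be zero or bounded away from zero.

\begin{theorem}\label{thm:unif}
Theorem \ref{thm:point} remains true along any sequence of DGPs in $\mathcal P_{m,\rho}$. In particular, under Assumptions \ref{as:asym} and \ref{as:order}(i), with $\theta=\theta_0(P)$ and $\alpha\le0.2$,
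$$\limsup_{n\to\infty}\sup_{P\in\mathcal P_{m,\rho}}E_P[\phi_\alpha]\le\alpha.$$
\end{theorem}

\section{Inference on smooth functions of expectations}\label{sec:smooth}

Now let $Y_c\in\R^d$, $\mu:=E[Y_c]$, $\theta_0:=g(\mu)$ and $\widehat\theta:=g(\Yb)$. Taking for $Y_c$ the sums of cross-products within a cell covers OLS and 2SLS, with a random number of observations per cell. DDG assume that all linear combinations of the moments converge at the same rate, and point out that the usual linearization can fail otherwise. Their test behaves well in their simulations without this assumption. It can, however, fail badly.

\begin{example}\rm
In an $n\times n$ array, let the $s_i$ be random signs, $X_i\sim\mathcal N(0,\mathrm I_p)$ and $\varepsilon_{ij}\sim\mathcal N(0,1)$, all independent. Regress $s_i-\varepsilon_{ij}$ on $s_i+\varepsilon_{ij}$ and $X_i$. The first population coefficient is $\theta_0=0$. Let $S:=n^{-1/2}\sum_is_iX_i$. By the Frisch--Waugh theorem,
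$$2n\widehat\theta=n^{-1}\sum_{i,j}(1-\varepsilon_{ij}^2)-\|S\|^2+o_P(1).$$
Up to negligible terms, the estimated influence function is $(1-\varepsilon_{ij}^2-2n^{-1/2}s_iX_i'S)/2$. DDG's statistic therefore converges to $(\sqrt2\,\xi-\chi_p^2)/(2+4\chi_p^2)^{1/2}$, with $\xi$ standard normal. Its asymptotic rejection rate tends to one as $p\to\infty$.
\end{example}

The missing term is quadratic, so Theorem \ref{thm:gauss} applies once this term is centered and included in the variance. Let $\gamma$ and $H$ be the gradient and Hessian of $g$ at $\mu$, and $\widehat\gamma$ and $\widehat H$ their values at $\Yb$. For a set of units $B$, let
\begin{equation}\label{eq:D}
D_B:=\frac1N\sum_{c\supseteq B}(Y_c-\Yb).
\end{equation}
Below, $i$ and $j$ range over the units of all populations. Define
\begin{align*}
\widetilde\theta&:=\widehat\theta-\frac12\sum_iD_i'\widehat HD_i,\\
\widetilde V_0&:=\sum_{i<j}\big(\widehat\gamma'D_{ij}+D_i'\widehat HD_j\big)^2,\qquad
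\widetilde V_u:=\sum_i(\widehat\gamma'D_i)^2-\widetilde V_0,
\end{align*}
and consider the test
$$\widetilde\phi_\alpha:=\ind{|\widetilde\theta-\theta|>z_{1-\alpha/2}\max(\widetilde V_0,\widetilde V_u)^{1/2}}.$$
When $K=2$, setting $\widehat H=0$ gives back $\widehat\theta$ and the standard unclustered and clustered variance estimators.

\medskip
Let $k_B:=\prod_tK_t!/(K_t-e_t(B))!$ if $B$ lies in a cell, and set $k_B=0$ and $W_B=0$ otherwise. The first- and second-order influence functions are
$$X_i:=k_i\gamma'W_i,\qquad X_{ij}:=k_{ij}\gamma'W_{ij}+k_ik_jW_i'HW_j\quad(i\ne j).$$

\begin{hyp}\label{as:smooth}
The vectors $Y_c$ have the representation in Assumption \ref{as:dgp}, with $E\|Y_c\|^4<\infty$. The function $g$ is three times continuously differentiable near $\mu$, and $\Cu=o(\Cl^{3/2})$. The variables $X_i$ and $X_{ij}$ are not all almost surely zero.
\end{hyp}

With two-way or dyadic data, the last condition holds as soon as $\gamma'Y_c$ depends on the cell-level shock. Nothing is assumed about the relative rates of the moments.

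\begin{theorem}\label{thm:smooth}
In any design, suppose that the DGP does not depend on $n$, Assumptions \ref{as:asym} and \ref{as:smooth} hold and $\theta=\theta_0$. Then $\limsup_nE[\widetilde\phi_\alpha]\le\alpha$ for every $\alpha\in(0,0.2]$. Moreover, $E[\widetilde\phi_\alpha]\to\alpha$ if $(\widetilde\theta-\theta_0)/s_n\convD\mathcal N(0,1)$, where $s_n$, defined in \eqref{eq:sn}, is the standard deviation of the leading terms of $\widetilde\theta$.
\end{theorem}

\section{Conclusion}\label{sec:conc}

Analytic inference is possible in non-Gaussian regimes with dyadic data, dyadic panels and three-way clustering. For means, it requires only variance estimators that standard software already computes. For linear regressions, second-order corrections make an equal-rate condition unnecessary.

\medskip
We have not proved validity in general when the leading components of a larger design have order three or more and the limit is not Gaussian. The error in the variance estimator then has terms of several degrees, and our two-variable construction does not apply. One-sided tests and joint hypotheses also remain open.

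\section*{References}
{\small\parindent0pt\parskip3pt
Adamczak, R. and P. Wolff (2015). Concentration inequalities for non-Lipschitz functions with bounded derivatives of higher order. \emph{Probab. Theory Related Fields} 162.

Aldous, D. (1981). Representations for partially exchangeable arrays of random variables. \emph{J. Multivariate Anal.} 11.

Angrist, J. and J.-S. Pischke (2009). \emph{Mostly Harmless Econometrics}. Princeton University Press.

Bhattacharya, R. and J. Ghosh (1978). On the validity of the formal Edgeworth expansion. \emph{Ann. Statist.} 6.

Cameron, A. C., J. Gelbach and D. Miller (2011). Robust inference with multiway clustering. \emph{J. Bus. Econom. Statist.} 29.

Carbery, A. and J. Wright (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\R^n$. \emph{Math. Res. Lett.} 8.

Davezies, L., X. D'Haultf\oe uille and Y. Guyonvarch (2021). Empirical process results for exchangeable arrays. \emph{Ann. Statist.} 49.

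Davezies, L., X. D'Haultf\oe uille and Y. Guyonvarch (2025). Analytic inference with two-way clustering. arXiv:2506.20749.

Delyon, B. (2009). Exponential inequalities for sums of weakly dependent variables. \emph{Electron. J. Probab.} 14.

Drton, M. and H. Xiao (2016). Wald tests of singular hypotheses. \emph{Bernoulli} 22.

Fafchamps, M. and F. Gubert (2007). The formation of risk sharing networks. \emph{J. Development Econom.} 83.

Hall, P. (1992). \emph{The Bootstrap and Edgeworth Expansion}. Springer.

Harrison, B. and D. Jacho-Ch\'avez (2026). Rate-agnostic Wald inference for dyadic regressions. arXiv:2609.16968.

Hoover, D. (1979). Relations on probability spaces and arrays of random variables. Institute for Advanced Study.

Hounyo, U. and J. Lin (2026). Beyond Gaussian limits: panel inference with spatially and serially dependent common effects. arXiv:2605.00709.

Hounyo, U., J. Lin, X. Song and H. Wang (2026). Uniform inference for two-way clustered data. arXiv:2611.16584.

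Kallenberg, O. (1989). On the representation theorem for exchangeable arrays. \emph{J. Multivariate Anal.} 30.

LeMinh, T. (2026). Uniform inference for $U$-statistics of exchangeable arrays under degeneracy. arXiv:2611.11388.

MacKinnon, J., M. Nielsen and M. Webb (2024). Jackknife inference with two-way clustering. arXiv:2406.08880.

Menzel, K. (2021). Bootstrap with cluster-dependence in two or more dimensions. \emph{Econometrica} 89.

Mossel, E., R. O'Donnell and K. Oleszkiewicz (2010). Noise stability of functions with low influences: invariance and optimality. \emph{Ann. of Math.} 171.

Nourdin, I. and G. Peccati (2009). Stein's method on Wiener chaos. \emph{Probab. Theory Related Fields} 145.

Stein, C. (1972). A bound for the error in the normal approximation to the distribution of a sum of dependent random variables. \emph{Proc. Sixth Berkeley Symp.} 2.

Tabord-Meehan, M. (2019). Inference with dyadic data: asymptotic behavior of the dyadic-robust $t$-statistic. \emph{J. Bus. Econom. Statist.} 37.
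\par}

\appendix
\section{Proofs}

We denote the normal density by $\varphi$. We write $\lesssim$ for inequalities that hold up to a constant independent of $n$.

\subsection{Theorem \ref{thm:gauss}}

The case $A=0$ is immediate. Assume $A\ne0$ and, by scaling, $\sigma=1$. Then $R\ge-\tr A^2\ge-2$ and $b^2+\|AZ\|^2=1+R/2$. Let $\alpha:=2\Pb(z)$ and, for a function $\Psi(x,r)$,
$$\mathcal A\Psi:=x\Psi_x-r\Psi_r-(1+r/2)\Psi_{xx}.$$

\noindent\textbf{Step 1: proof of \eqref{eq:key}.}
Let $\Psi$ be smooth, with derivatives of polynomial growth. Gaussian integration by parts gives $E[\xi\psi]=E[\partial_\xi\psi]$ and $E[(Z'MZ-\tr M)\psi]=E[Z'M\nabla_Z\psi]$ for symmetric $M$. Since $\nabla_ZL=AZ$ and $\nabla_ZR=2A^2Z$, we obtain, with all derivatives evaluated at $(L,R)$,
\begin{align*}
E[L\Psi_x]&=E[(1+R/2)\Psi_{xx}]+E[Z'A^3Z\,\Psi_{xr}],\\
E[R\Psi_r]&=E[Z'A^3Z\,\Psi_{xr}]+2E[Z'A^4Z\,\Psi_{rr}].
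\end{align*}
Subtracting yields \eqref{eq:key}. Hence $E[\mathcal A\Psi(L,R)]\le0$ if $\Psi$ is convex in $r$.

\medskip\noindent\textbf{Step 2: Stein's equation.}
Let $h(x):=\ind{|x|>z}-\alpha$ and $M(x):=\Pb(x)/\varphi(x)=\int_0^\infty e^{-sx-s^2/2}ds$, so that $xM=1+M'$. Let $f$ be the odd function given by
$$f(x):=\alpha\,\frac{\Phi(x)-1/2}{\varphi(x)}\quad(0\le x\le z),\qquad f(x):=(1-\alpha)M(x)\quad(x\ge z).$$
The two expressions agree at $z$. For $|x|\ne z$,
\begin{equation}\label{eq:stein}
xf-f'=h,\qquad f''=f+xf',
\end{equation}
and $f'$ jumps by $-1$ at $z$. The functions $f$, $f'$, $xf$, $(xf)'$ and $(xf)''$ are bounded. We use two further facts.
\begin{enumerate}
\item[(a)] On $(-z,z)$, $xf(x)=\alpha\sum_{k\ge0}x^{2k+2}/(2k+1)!!$. This function is convex, and increasing on $(0,z)$.
\item[(b)] On $(z,\infty)$, $(xf)'=(1-\alpha)M''>0$ and $(xf)''=(1-\alpha)M'''\ge M'''(1)>-0.38$. Indeed, $M'''$ is negative and increasing, and $M'''(1)=4M(1)-3$ with $M(1)=0.6556\ldots$
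\end{enumerate}

\noindent\textbf{Step 3: construction of $\Psi$.}
Let $J(x):=\int_0^xf$ and
$$\chi(x):=\tfrac16\left[xf(x)+\alpha+z(|x|-z)_+\right].$$
The jump of $(xf)'$ at $z$ equals $-z$ and is offset by the last term. Thus $\chi$ is even and has a Lipschitz derivative. With $v:=1+r/3$ and $t:=x/\sqrt v$, define
$$\Psi(x,r):=\begin{cases}J(t)-\alpha r/6&\text{if }r\ge0,\\ J(x)-r\chi(x)&\text{if }r\le0.\end{cases}$$
This function is continuous, and it is convex in $r$ for the following reasons. It is linear on $r\le0$. On $r>0$, it is continuously differentiable, with
$$\Psi_r=-\frac{tf(t)}{6v}-\frac\alpha6 .$$
This derivative is nondecreasing in $r$, because $tf(t)$ is nonnegative and increasing in $|t|$ by (a) and (b). Finally, $\Psi_r(x,0+)-\Psi_r(x,0-)=z(|x|-z)_+/6\ge0$.

\medskip\noindent\textbf{Step 4: a pointwise bound.}
We claim that if $r\ge-2$, $r\ne0$ and $x^2\ne z^2(1+r_+/3)$, then
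\begin{equation}\label{eq:pointwise}
\mathcal A\Psi(x,r)\ge\ind{x^2>z^2(1+r_+/3)}-\alpha.
\end{equation}
First let $r>0$. Since $(1+r/2)/v=1+r/(6v)$, \eqref{eq:stein} gives
$$\mathcal A\Psi=\Big(1+\frac r{6v}\Big)\big(tf(t)-f'(t)\big)+\frac{\alpha r}6=h(t)+\frac r6\Big(\frac{h(t)}v+\alpha\Big)\ge h(t),$$
because $h\ge-\alpha$ and $v\ge1$. This is \eqref{eq:pointwise}.

Next let $r=-u$ with $u\in(0,2]$. Then
$$\mathcal A\Psi=h(x)+u\left[\tfrac12f'+x\chi'-\chi-\chi''\right]+\tfrac12u^2\chi''.$$
By \eqref{eq:stein}, $x(xf)'-xf-(xf)''=-2f'-xf=-3f'-h$. The bracket therefore equals
$$\tfrac16\left[-h(x)-\alpha+z^2\ind{|x|>z}\right]=\tfrac16(z^2-1)\ind{|x|>z}.$$
If $|x|<z$, then $\chi''\ge0$ by (a), so $\mathcal A\Psi\ge h(x)$. If $|x|>z$, then (b) and $u\le2$ give
$$\mathcal A\Psi-h(x)\ge\frac u6\,(z^2-1-0.38)\ge0,$$
since $z^2\ge1.44$. This proves \eqref{eq:pointwise}.

\medskip\noindent\textbf{Step 5: conclusion.}
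Let $\Psi^\epsilon$ be the convolution of $\Psi$ with a smooth probability density supported in a ball of radius $\epsilon\le1$. It is smooth, convex in $r$, and has derivatives of polynomial growth. By Step 1, $E[\mathcal A\Psi^\epsilon(L,R)]\le0$.

The weak derivatives $\Psi_x$, $\Psi_r$ and $\Psi_{xx}$ are functions bounded by a multiple of $1+|x|$. They are continuous outside the closed set $\{r=0\}\cup\{x^2=z^2(1+r_+/3)\}$. The pair $(L,R)$ avoids this set almost surely, because $R$, $L^2-z^2$ and $L^2-z^2(1+R/3)$ are nonzero polynomials in $(\xi,Z)$. Letting $\epsilon\to0$, dominated convergence yields $E[\mathcal A\Psi(L,R)]\le0$. The result follows from \eqref{eq:pointwise}. $\Box$

\subsection{Three lemmas}

For a set of units $B$, let $C_B:=\prod_tC_t^{e_t(B)}$. There are at most $C_B$ sets with the same profile as $B$. Consider random variables $a_B$, depending on $n$ and indexed by the nonempty sets of at most $K$ units. We call them \emph{regular} if:
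\begin{enumerate}
\item[(R1)] $a_B$ is a function of $(U_{B'})_{B'\subseteq B}$, and $E_{-i}a_B=0$ for every $i\in B$;
\item[(R2)] the variables $C_Ba_B^2$ are uniformly integrable over $n$ and $B$, and $\sum_BE[a_B^2]\to1$.
\end{enumerate}
For a vector $x$ indexed by the units, let $\partial_B:=\prod_{i\in B}\partial/\partial x_i$ and
$$F(x):=\sum_Ba_B\prod_{i\in B}x_i,\qquad Q_e(x):=\sum_{e(B)=e}(\partial_BF(x))^2.$$
Let $\mathbf d(x)$ collect all the $\partial_BF(x)$, including $\partial_\emptyset F=F$. We write $\one$ for the vector of ones and $Z$ for a standard Gaussian vector independent of $U$. Under (R1), the $a_B$ are uncorrelated. Hence, if each $x_i$ is either $1$ or $Z_i$,
\begin{equation}\label{eq:L2}
E\|\mathbf d(x)\|^2\le2^K\sum_BE[a_B^2].
\end{equation}

The first lemma replaces $\one$ by $Z$. The variable $F(Z)$ is an infeasible version of the wild bootstrap of Menzel (2021). The proof uses Lindeberg's method, as in Mossel, O'Donnell and Oleszkiewicz (2010).

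\begin{lemma}\label{lem:inv}
If $(a_B)$ is regular, the vector $(F(x),(Q_e(x))_e)$ is tight for $x=\one$ and for $x=Z$. If one of these two vectors converges in distribution along a subsequence, the other has the same limit. Also, $\sum_{e(B)=e}(a_B^2-E[a_B^2])\convP0$ for every $e$.
\end{lemma}

\noindent\emph{Proof.} Tightness follows from \eqref{eq:L2}. Replace $a_B$ by
$$\prod_{i\in B}(\mathrm I-E_{-i})\big[a_B\ind{C_Ba_B^2\le M}\big].$$
This preserves (R1). The operator is an orthogonal projection that fixes $a_B$. By (R2) and \eqref{eq:L2}, the replacement therefore changes $(a_B)_B$ and $\mathbf d(x)$ by an amount that tends to zero in $L^2$ as $M\to\infty$, uniformly in $n$. We may thus assume $|a_B|\lesssim C_B^{-1/2}$. The last claim then follows from Chebyshev's inequality, since $a_B$ and $a_{B'}$ are independent when $B\cap B'=\emptyset$.

We next show that $E[(\partial_BF(x))^4]\lesssim C_B^{-2}$ when each $x_i$ is $1$ or $Z_i$. It suffices to consider the terms of $\partial_BF$ indexed by the sets $B'\supseteq B$ of a given profile. By (R1), a product of four such terms has mean zero unless every unit outside $B$ that appears in it appears at least twice. There are $O((C_{B'}/C_B)^2)$ such products, each with mean $O(C_{B'}^{-2})$. The bound follows.

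Let $\psi$ be smooth with compact support, and write $\psi(F,(Q_e)_e)=\Gamma(\mathbf d)$. The first three derivatives of $\Gamma$ are bounded in operator norm, uniformly in $n$. We change the $x_i$ from $1$ to $Z_i$ one at a time. At unit $i$, write $\mathbf d=\mathbf d^\circ+\mathbf r+x_i\mathbf s$, where:
\begin{itemize}
\item $\mathbf r$ has entries $\partial_BF$ at the sets $B\ni i$, and zero elsewhere;
\item $\mathbf s$ has entries $\partial_{B\cup\{i\}}F$ at the sets $B\not\ni i$, and zero elsewhere;
\item $\mathbf d^\circ$ vanishes at the sets $B\ni i$ and involves no coefficient $a_B$ with $i\in B$.
\end{itemize}
None of these vectors depends on $x_i$, and $\|\mathbf s\|=\|\mathbf r\|$. Expand $\Gamma$ to the second order around $\mathbf d^\circ$. Since $E[x_i^2]=1$ in both cases, the two expectations differ by
$$E[\Gamma'(\mathbf d^\circ)\mathbf s]+E[\Gamma''(\mathbf d^\circ)(\mathbf r,\mathbf s)]+O(E\|\mathbf r\|^3).$$
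The first term is zero by (R1). The second is zero because $\Gamma$ is invariant to a change of sign of all entries with $B\ni i$, which fixes $\mathbf d^\circ$ and $\mathbf s$ and reverses $\mathbf r$. If $i$ belongs to population $t$, Minkowski's inequality gives
$$(E\|\mathbf r\|^4)^{1/2}\lesssim\sum_{B\ni i}C_B^{-1}\lesssim C_t^{-1}.$$
The total error is therefore $O(\sum_tC_t\cdot C_t^{-3/2})=o(1)$. $\Box$

\medskip
For a clustering $\G$, define
$$m_\G(B):=\sum_{B'\subseteq B}(-1)^{|B\setminus B'|}\ind{e(B')\in\G},\qquad V_\G(x):=\sum_Bm_\G(B)(\partial_BF(x))^2.$$
Since $m_\G(B)$ depends only on $e(B)$, $V_\G$ is a fixed linear combination of the $Q_e$. M\"obius inversion gives $\sum_{B\subseteq B'}m_\G(B)=\ind{e(B')\in\G}$. With $D_B$ as in \eqref{eq:D}, it follows that
\begin{equation}\label{eq:mobius}
\Vh_\G=\sum_Bm_\G(B)D_B^2,\qquad E[V_\G(Z)\mid U]=\sum_{e(B)\in\G}a_B^2.
\end{equation}

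The next lemma uses two known facts on a nonzero polynomial $q$ of degree at most $k$ in a standard Gaussian vector. In both, the constant depends only on $k$.
\begin{itemize}
\item Carbery and Wright (2001): $P(|q|\le\epsilon E|q|)\lesssim\epsilon^{1/k}$ for all $\epsilon>0$.
\item Adamczak and Wolff (2015, Theorem 1.3): $p\,\|E\nabla^jq\|_*\lesssim\|q-Eq\|_{L^p}$ for all $p\ge2$ and $2\le j\le k$. Here $\|\cdot\|_*$ is the operator norm of a $j$-indexed array, viewed as a matrix whose rows are given by the first index.
\end{itemize}

\begin{lemma}\label{lem:limit}
Let $(a_B)$ be regular.
\begin{enumerate}
\item Suppose that $\sum_{B:\,w'e(B)\ne1}E[a_B^2]\to0$ for some $w\in\{0,\frac12,1\}^T$. Let $\G_1:=\{e:w'e\ge1\}$ and $\G_2:=\{e:w'e>0\}$. Then every limit in distribution $(L,V_1,V_2)$ of a subsequence of $(F(\one),V_{\G_1}(\one),V_{\G_2}(\one))$ satisfies
$$P\big(L^2\ge z^2\max(V_1,V_2)\big)\le2\Pb(z)\quad\text{for all }z>1.2.$$
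\item If $F(\one)\convD\mathcal N(0,1)$, then $V_\G(\one)=\sum_{e(B)\in\G}E[a_B^2]+o_P(1)$ for every $\G$.
\end{enumerate}
\end{lemma}

\noindent\emph{Proof.} By Lemma \ref{lem:inv}, we may replace $\one$ by $Z$ throughout.

\medskip\noindent\textbf{Point 1.} By \eqref{eq:L2}, we may assume that $a_B=0$ unless $w'e(B)=1$. Give the weight $w_t$ to the units of population $t$. Let $Z_1$ and $Z_2$ gather the coordinates of $Z$ with weights $1$ and $1/2$, respectively. Conditional on $U$ and on the coordinates with weight zero,
$$F(Z)=\beta'Z_1+\tfrac12Z_2'AZ_2,$$
for a fixed vector $\beta$ and a fixed symmetric matrix $A$ with zero diagonal.

We have $\partial_BF=0$ if $w'e(B)>1$. We also have $m_{\G_1}(B)=m_{\G_2}(B)=0$ if $B$ contains a unit with weight zero. For the remaining nonempty sets, $(m_{\G_1}(B),m_{\G_2}(B))$ equals $(1,1)$ for one unit of weight $1$, $(0,1)$ for one unit of weight $1/2$, and $(1,-1)$ for two units of weight $1/2$. Thus
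$$V_{\G_1}(Z)=\|\beta\|^2+\tfrac12\tr A^2,\qquad V_{\G_2}(Z)=\|\beta\|^2+\|AZ_2\|^2-\tfrac12\tr A^2.$$
These are $\sigma^2$ and $\sigma^2+R$ in Theorem \ref{thm:gauss}, with $b=\|\beta\|$. Apply that theorem conditionally, and then the portmanteau theorem for open sets. We obtain
$$P\big(L^2>y^2\max(V_1,V_2)\big)\le2\Pb(y)\quad\text{for all }y\in[1.2,z).$$
Given $U$, $V_{\G_1}(Z)$ is a nonnegative polynomial of degree at most $2K$, with mean $\sum_Ba_B^2\convP1$. The Carbery--Wright inequality then implies $V_1>0$ almost surely. Up to a null set, the event in Point 1 is therefore contained in the last event. It remains to let $y\uparrow z$.

\medskip\noindent\textbf{Point 2.} Let $Z^*$ be an independent copy of $Z$. Because $F$ is affine in each coordinate, its derivatives satisfy
$$E[\nabla^jF(x+uZ^*)\mid U]=\nabla^jF(x)\quad\text{for all }x,\ u\text{ and }j\ge0.$$
Apply the Adamczak--Wolff inequality to $F(Z+\cdot)$, given $(U,Z)$, and integrate over $Z$. With norms taken conditional on $U$ and $\zeta:=\sum_{j=2}^K\|\nabla^jF(Z)\|_*$, we get
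$$p\,\|\zeta\|_{L^p}\lesssim\|F(\sqrt2Z)\|_{L^p}\lesssim\|F(Z)\|_{L^p},$$
where the constants depend only on $K$. For the second inequality, polynomial interpolation shows that $F(\sqrt2Z)$ is a fixed linear combination of the $F(uZ)$, $u\in\{0,1/K,\dots,1\}$. Each of these is a conditional expectation of $F(uZ+\sqrt{1-u^2}Z^*)$.

Let $I:=\ind{\sum_Ba_B^2\le2}$, so that $I\convP1$. By Gaussian hypercontractivity, all moments of $IF(Z)$ are bounded. They therefore converge to those of $\mathcal N(0,1)$. Hence $\limsup_n\|I\zeta\|_{L^2}\lesssim p^{-1/2}$ for every $p\ge2$, and so $E[I\zeta^2]\to0$.

The gradient of $Q_e^{1/2}$ at $Z$ has norm at most $\zeta$. By the Gaussian Poincar\'e inequality, $V(Q_e(Z)^{1/2}\mid U)\convP0$. Since $Q_e(Z)=O_P(1)$, this gives $Q_e(Z)-E[Q_e(Z)\mid U]\convP0$. We conclude with \eqref{eq:mobius} and the last claim of Lemma \ref{lem:inv}. $\Box$

\begin{lemma}\label{lem:D}
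For a scalar square-integrable array with the representation in Assumption \ref{as:dgp},
$$E\sum_{B\ne\emptyset}\Big(D_B-\sum_{B'\supseteq B}\pi_{B'}W_{B'}\Big)^2\le\frac{K2^{K+2}}{\Cl}\,V(\Yb).$$
\end{lemma}

\noindent\emph{Proof.} We have $D_B=\sum_{B'\ne\emptyset}\pi_{B\cup B'}W_{B'}-\pi_B(\Yb-\theta_0)$. The difference in the lemma therefore equals
$$\sum_{B'\not\supseteq B}\pi_{B\cup B'}W_{B'}-\pi_B(\Yb-\theta_0).$$
If $B\not\subseteq B'$, then $\pi_{B\cup B'}\le K\pi_{B'}/\Cl$. Since a cell has $2^K$ subsets, we also have $\sum_B\pi_{B\cup B'}\le2^K\pi_{B'}$. Thus
$$\sum_{B\not\subseteq B'}\pi_{B\cup B'}^2\le K2^K\pi_{B'}^2/\Cl,$$
including for $B'=\emptyset$, where $\pi_\emptyset=1$. As the $W_{B'}$ are uncorrelated, each of the two terms has an expected sum of squares of at most $K2^KV(\Yb)/\Cl$. $\Box$

\subsection{Theorems \ref{thm:point} and \ref{thm:unif}}

Any fixed DGP belongs to some $\mathcal P_{m,\rho}$, so we consider a sequence in this class. Let $a_B:=\pi_BW_B/\sigma_n$. If $B$ lies in a cell, $C_B\pi_B$ is bounded above and away from zero. By \eqref{eq:hoeff}, either $a_B=0$ or
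$$C_Ba_B^2\lesssim\frac{W_B^2}{\Omega_{e(B)}}\le\frac{W_B^2}{mV(Y_c)}.$$
The variable $W_B$ is a signed sum of at most $2^K$ conditional expectations of $Y_c-\theta_0$. The right-hand side is therefore uniformly integrable, and $(a_B)$ is regular. By \eqref{eq:L2}, \eqref{eq:mobius} and Lemma \ref{lem:D},
\begin{equation}\label{eq:link}
(\Yb-\theta_0)/\sigma_n=F(\one),\qquad\Vh_\G/\sigma_n^2=V_\G(\one)+o_P(1).
\end{equation}

\noindent\textbf{Point 2.} Tightness gives $\se=O_P(\sigma_n)$. In the Gaussian case, Point 2 of Lemma \ref{lem:limit} gives $\Vh_\G/\sigma_n^2\le1+o_P(1)$ for every $\G$, and $\Vh_u/\sigma_n^2\convP1$.

\medskip\noindent\textbf{Point 1.} Take a subsequence along which $E[\phi_\alpha]$ tends to its upper limit. We may also assume that the variables in \eqref{eq:link} converge jointly in distribution and that each share $p_e:=\sum_{e(B)=e}E[a_B^2]$ converges. Let $\mathcal E$ be the set of profiles whose share has a positive limit.

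If $e\in\mathcal E$, $e'\ge e$ and $e'\ne e$, then $p_{e'}/p_e\lesssim1/(m\Cl)\to0$. So no element of $\mathcal E$ is larger than another. Under Assumption \ref{as:order}(ii), $p_e\lesssim\Cu^2/(m\Cl^3)\to0$ whenever $|e|\ge3$. Under either case of Assumption \ref{as:order}, only two situations can therefore occur.
\begin{itemize}
\item All profiles in $\mathcal E$ have order at most two. Set $w_t=1$ if the $t$-th unit vector belongs to $\mathcal E$, and $w_t=1/2$ otherwise. A profile of order two in $\mathcal E$ involves only populations of the second kind.
\item Assumption \ref{as:order}(i) holds and $\mathcal E=\{(K_1,\dots,K_T)\}$. Set $w=(1/K_1,0,\dots,0)$.
\end{itemize}
In both situations, $w\in\{0,\frac12,1\}^T$ and $w'e=1$ for all $e\in\mathcal E$. Rejection implies
$$(\Yb-\theta_0)^2\ge z_{1-\alpha/2}^2\max(\Vh_{\G_1},\Vh_{\G_2}),$$
and $z_{1-\alpha/2}\ge1.28$. Point 1 of Lemma \ref{lem:limit} and the portmanteau theorem for closed sets complete the proof. $\Box$

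\subsection{Proposition \ref{prop:literal}}

Give each unit an independent $\mathcal N(0,\mathrm I_q)$ shock and let $Y_{ijk}:=U_i'U_j+U_j'U_k+U_k'U_i$. Let $Z_t$ be $\sqrt n$ times the average shock in population $t$. Then $n\Yb=Z_1'Z_2+Z_2'Z_3+Z_3'Z_1$. After multiplication by $n^2$, and up to $o_P(1)$ terms, the one-way estimators equal
$$\|Z_2+Z_3\|^2,\qquad\|Z_1+Z_3\|^2,\qquad\|Z_1+Z_2\|^2,$$
and $\Vh_u$ equals their sum minus $3q$. The one-way limits have mean $2q$, and that of $\Vh_u$ has mean $3q$. The latter is thus the largest, except with a probability that is exponentially small in $q$. Outside this event, the limit of the statistic is $T_q:=\sqrt q\,\overline\ell/\overline v^{1/2}$, where $(\overline\ell,\overline v)$ averages $q$ i.i.d.\ copies of
$$\ell:=\tfrac12\sum_{a=1}^3\lambda_a(\xi_a^2-1),\qquad v:=1+\sum_{a=1}^3\lambda_a^2(\xi_a^2-1).$$
Here $\lambda:=(2,-1,-1)/\sqrt3$ and the $\xi_a$ are independent standard normal variables.

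Let $\kappa:=\sum_a\lambda_a^3$ and $\eta:=\sum_a\lambda_a^4$, so that $\kappa^2=4/3$ and $\eta=2$. We have $V(\ell)=1$. The joint cumulants of $(\ell,\ell,\ell)$ and $(\ell,v)$ equal $\kappa$, those of $(\ell,\ell,v)$ and $(v,v)$ equal $2\eta$, and the fourth cumulant of $\ell$ is $3\eta$. Expanding $\overline v^{-1/2}$, the first four approximate cumulants of $T_q$ are
$$-\frac{\kappa}{2\sqrt q},\qquad1+\frac{7\kappa^2}{4q},\qquad-\frac{2\kappa}{\sqrt q},\qquad\frac{12\kappa^2-3\eta}q.$$
The pair $(\ell,v)$ has a density and moments of all orders. For smooth functions of such means, the formal Edgeworth expansion is valid (Bhattacharya and Ghosh, 1978; Hall, 1992, Chapter 2). With $z=z_{1-\alpha/2}$, it gives
\begin{align*}
P(|T_q|>z)&=\alpha+\frac{2z\varphi(z)}q\left[\frac{\eta(3-z^2)}8+\frac{\kappa^2(z^4+2z^2-3)}{18}\right]+o(q^{-1})\\
&=\alpha+\frac{z\varphi(z)}{54q}\,(8z^4-11z^2+57)+o(q^{-1}).
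\end{align*}
The last polynomial is positive for all $z$, so it suffices to take $q$ large. $\Box$

\subsection{Theorem \ref{thm:smooth}}

Define
\begin{equation}\label{eq:sn}
s_n^2:=\sum_{1\le|B|\le2}\frac{E[X_B^2]}{C_B^2},\qquad a_B:=\frac{X_B}{C_Bs_n}\quad(1\le|B|\le2).
\end{equation}
If $X_B$ is not almost surely zero, then $s_n^{-2}\lesssim C_B$. This has two consequences. First, $(a_B)$ is regular, as a family indexed by sets of at most two units. Second, $s_n^{-1}\lesssim\Cu$, so that $\Cl^{-3/2}=o(s_n)$. Below, the orders of magnitude of arrays refer to their Euclidean norms, and $\simeq$ means equality up to $o_P(s_n)$.

Let $\Lambda_i:=\pi_iW_i=k_iW_i/C_{\{i\}}$ and $S:=\sum_i\Lambda_i$. Both $S$ and $(\Lambda_i)_i$ are $O_P(\Cl^{-1/2})$. By \eqref{eq:L2} and Lemma \ref{lem:D}, applied to each coordinate,
\begin{equation}\label{eq:orders}
\Yb-\mu-S,\quad(D_i-\Lambda_i)_i\quad\text{and}\quad(D_{ij})_{i<j}\quad\text{are all }O_P(\Cl^{-1}).
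\end{equation}
Hence $\widehat\gamma=\gamma+HS+O_P(\Cl^{-1})$ and $\widehat H=H+O_P(\Cl^{-1/2})$.

Next, $V(\gamma'\Yb)\lesssim s_n^2+\Cl^{-2}$. For the array $\gamma'Y_c$, the error in Lemma \ref{lem:D} is thus $o_P(s_n)$. By \eqref{eq:L2}, the components of order three or more contribute $O_P(\Cl^{-3/2})$. Also, $\pi_{ij}=(1+O(\Cl^{-1}))\,k_{ij}/C_{\{i,j\}}$. With $\Delta_{ij}:=k_{ij}\gamma'W_{ij}/C_{\{i,j\}}$, we obtain
$$\gamma'(\Yb-\mu)\simeq\gamma'S+\sum_{i<j}\Delta_{ij},\qquad\gamma'D_i\simeq\gamma'\Lambda_i+\sum_{j\ne i}\Delta_{ij},\qquad\gamma'D_{ij}\simeq\Delta_{ij}.$$
The fourth moment condition gives $(\Lambda_i'H\Lambda_i)_i=O_P(\Cl^{-3/2})$. Combining these facts with \eqref{eq:orders} and a Taylor expansion of $g$,
\begin{align*}
\widetilde\theta-\theta_0&\simeq\gamma'(\Yb-\mu)+\tfrac12S'HS-\tfrac12\sum_i\Lambda_i'H\Lambda_i\simeq s_nF(\one),\\
\widehat\gamma'D_i&\simeq\gamma'D_i+\Lambda_i'H(S-\Lambda_i)\simeq s_n\partial_iF(\one),\\
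\widehat\gamma'D_{ij}+D_i'\widehat HD_j&\simeq\Delta_{ij}+\Lambda_i'H\Lambda_j=s_n\partial_{ij}F(\one).
\end{align*}
Up to $o_P(1)$ terms, $\widetilde V_0/s_n^2$ and $\widetilde V_u/s_n^2$ therefore equal $V_\G(\one)$ for $\G=\{e:|e|\ge2\}$ and $\G=\{e:|e|\ge1\}$, respectively.

If all the $X_i$ vanish, apply Point 1 of Lemma \ref{lem:limit} with $w=(\frac12,\dots,\frac12)$. Otherwise $s_n^{-2}\lesssim\Cu$, so the terms of order two have a total share $O(\Cu/\Cl^2)=o(1)$, and we apply it with $w=(1,\dots,1)$. In both cases, $\limsup_nE[\widetilde\phi_\alpha]\le\alpha$. If $F(\one)\convD\mathcal N(0,1)$, Point 2 of the same lemma gives $\max(\widetilde V_0,\widetilde V_u)/s_n^2\convP1$, and so $E[\widetilde\phi_\alpha]\to\alpha$. $\Box$

\medskip\noindent\emph{Correction to the opening paragraph of Appendix A.1.} The identity used in Step 1 is $b^2+\tfrac12\|AZ\|^2=1+R/2$; the factor $\tfrac12$ is missing in its first statement there.

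\end{document}
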